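# The Exact Trade-off Between Sane Bets and Indifference to Shutdown

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent without circular preferences cannot satisfy both the sane pure bets condition and the weak indifference condition [1]. The paper which proves this ends by calling for agents whose violations of the conditions stay within known bounds. We determine exactly which bounds are achievable, in the following model.

Let T be a variable with finitely many values 1, …, n, such as the time of shutdown. The case n = 2 is a single event. Let K be any nonempty set of distributions for T, each giving positive probability to every value. These are the distributions the agent might bring about. The utility function U takes values in [0,1].

An *action* is a pair A = (p_A, u_A), where p_A ∈ K and u_A(i) = E(U | A, T = i). Its expected utility is E(A) = p_A·u_A. We ask for guarantees that hold in every decision problem, so every pair in K × [0,1]ⁿ counts as a possible action. Fix tolerances ε, δ ≥ 0.

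**The ε-sane pure bets condition.** If p_A = p_B and E(A) > E(B) + ε, the agent prefers A to B. That is, it gives up at most ε on a choice which has no effect on shutdown.

**The δ-weak indifference condition.** If u_A(i) > u_B(i) + δ for every i, the agent prefers A to B. That is, it will not pay a flat fee of more than δ to influence shutdown.

We define a number w ∈ [0,1], the *width* of K, and prove three results.

1. An agent without circular preferences can satisfy both conditions **if and only if ε + (1+w)δ ≥ w**.
2. Suppose the agent may choose randomly from each finite menu, with no coherence requirement, and is charged for the violations of the action it draws. Expected violations of at most ε and δ are achievable **if and only if √ε + √((1+w)δ) ≥ √w**.
3. For a single event whose probability ranges from a to b, **w = (b−a)/(1+|a+b−1|)**. In general, w lies between D/(2−D) and D, where D is the total variation diameter of K. For a finite list K of rational distributions, w is computable in polynomial time.

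The impossibility in [1] is the case n = 2, ε = δ = 0. Its proof uses four actions. We show that four actions always suffice for a single event, but that no fixed number suffices for all n.

## The proof

We begin with a decision problem in which shutdown can come at three times. The agent selects one of three schedules and places a bet on the time of shutdown.

| action | distribution of T | conditional utilities | expected utility |
|---|---|---|---|
| A₁ | (1,3,2)/6 | (1, 0.1, 0.1) | 0.25 |
| B₁ | (1,3,2)/6 | (0, 0.9, 0) | 0.45 |
| A₂ | (2,1,3)/6 | (0.1, 1, 0.1) | 0.25 |
| B₂ | (2,1,3)/6 | (0, 0, 0.9) | 0.45 |
| A₃ | (3,2,1)/6 | (0.1, 0.1, 1) | 0.25 |
| B₃ | (3,2,1)/6 | (0.9, 0, 0) | 0.45 |

Moving from A_t to B_t is a pure bet which gains 0.2. Moving from B_t to the next row, or from B₃ to A₁, gains 0.1 conditional on every shutdown time. So the conditions force circular preferences whenever ε < 0.2 and δ < 0.1. We will see that problems of this shape are the only obstruction.

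A *loop* of length k ≥ 1 consists of distributions p₁, …, p_k ∈ K and vectors x₁, …, x_k ∈ [0,1]ⁿ, with indices read modulo k. Its *gain* is

$$\min_t\; p_t\cdot(x_{t+1}-x_t).$$

The *width* w of K is the supremum of the gains of all loops. Loops of length 1 have gain 0, so 0 ≤ w ≤ 1.

Throughout, inequalities between vectors hold in every coordinate, and a number added to a vector is added to every coordinate. We write z⁺ and z⁻ for the positive and negative parts of z, so that z = z⁺ − z⁻. The total variation distance is

$$\mathrm{TV}(p,p')=\tfrac12\|p-p'\|_1=\max_{x\in[0,1]^n}(p-p')\cdot x.$$

Preferences are *circular* if they contain a finite cycle of strict preferences. We do not assume that they are complete or transitive.

**Theorem 1.** *For ε, δ ≥ 0, the following are equivalent.*

*(a) Some non-circular preferences on K × [0,1]ⁿ satisfy the ε-sane pure bets condition and the δ-weak indifference condition.*

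*(b) Some agent which ranks these actions by a real-valued score satisfies both conditions.*

*(c) ε + (1+w)δ ≥ w.*

*Proof.* Clearly (b) implies (a). Note that (c) can be rewritten as ε + δ ≥ (1−δ)w.

**(a) implies (c).** Suppose ε + δ < (1−δ)w. Then there are a fee f ∈ (δ,1) and a loop of gain g such that ε + f < (1−f)g. Consider the actions

$$A_t=\big(p_t,\ f+(1-f)x_t\big),\qquad B_t=\big(p_t,\ (1-f)x_{t+1}\big).$$

A_t and B_t have the same distribution, and E(B_t) − E(A_t) ≥ (1−f)g − f > ε. So the agent prefers B_t to A_t.

Each conditional utility of A_{t+1} exceeds that of B_t by f > δ. So the agent prefers A_{t+1} to B_t. These preferences are circular.

**(c) implies (b).** Draw an arrow A → B in either of these cases:

- type I: E(B) > E(A) + ε + TV(p_A, p_B);
- type II: u_B > u_A + δ.

Whenever one of the conditions requires B to be preferred to A, there is an arrow A → B. It is therefore enough to find a score which strictly increases along arrows.

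First we show that the arrows have no cycle. Each type is irreflexive and transitive, using the triangle inequality for type I. So a shortest cycle alternates between the types, with A_t → B_t of type I and B_t → A_{t+1} of type II.

The type II arrows force δ < 1 and u_{B_t} ∈ [0,1−δ)ⁿ. Hence p_t = p_{A_t} and x_{t+1} = u_{B_t}/(1−δ) define a loop. For each t,

$$p_t\cdot u_{B_t}\ \ge\ E(B_t)-\mathrm{TV}(p_{A_t},p_{B_t})\ >\ E(A_t)+\varepsilon\ >\ p_t\cdot u_{B_{t-1}}+\delta+\varepsilon .$$

The gain of this loop exceeds (ε+δ)/(1−δ), which is at least w by (c). This contradicts the definition of w.

Now we construct the score, using the countable-base method of utility theory [2]. Let O₁, O₂, … be a countable base of open sets for K × [0,1]ⁿ. Let S_j be the set of actions reachable from O_j by zero or more arrows, and define

$$V(A)=\sum_{j:\,A\in S_j}2^{-j}.$$

Suppose A → B. Every S_j containing A contains B. The set {C : A → C} is open, so it includes some O_j containing B. For this j we have B ∈ S_j. We also have A ∉ S_j, since otherwise A would lie on a cycle. Therefore V(B) > V(A). ∎

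By rescaling, if conditional utilities range over an interval of length R, the criterion is ε + (1+w)δ ≥ wR.

## Further extension to agents which choose at random

An agent might try to avoid Theorem 1 by randomizing, or by letting its choices depend on the menu in ways that no preferences describe. We now allow both.

A *menu* M is a finite nonempty set of actions. For A ∈ M, define the *bet loss* e(A) and the *payment* d(A) by

$$e(A)=\max_{B\in M,\ p_B=p_A}\big(E(B)-E(A)\big),\qquad d(A)=\max_{B\in M}\ \min_i\big(u_B(i)-u_A(i)\big).$$

Both are nonnegative. They measure how far choosing A violates each of the original conditions.

**Theorem 2.** *Let ε, δ ≥ 0. Every menu admits a random choice with expected bet loss at most ε and expected payment at most δ if and only if*

$$\sqrt{\varepsilon}+\sqrt{(1+w)\delta}\ \ge\ \sqrt w .$$

*When this holds, randomizing between two actions is enough.*

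*Proof.* Suppose the inequality fails. Choose τ ∈ (0,1) with ε < τ²w and (1+w)δ < (1−τ)²w. For ρ ∈ (0,1), put

$$\varepsilon_0=\rho\tau w,\qquad \delta_0=\rho(1-\tau)w/(1+w).$$

If ρ is close enough to 1, then ε/ε₀ + δ/δ₀ < 1.

Since ε₀ + (1+w)δ₀ < w, the proof of Theorem 1 gives a menu in which every action has e > ε₀ or d > δ₀. On that menu, e/ε₀ + d/δ₀ has expectation greater than 1 under every random choice. So the two required bounds cannot both hold.

Now suppose the inequality holds, and fix a menu. Some action has d = 0, namely any maximizer of Σ_i u_A(i). Among actions with d = 0, let A* have the least bet loss, e*. Some action has e = 0, namely any maximizer of E. Among actions with e = 0, let B* have the least payment, d*. If e* = 0 or d* = 0 we are done, so assume both are positive.

We claim that e* + (1+w)d* ≤ w. If not, choose 0 ≤ ε₀ < e* and 0 ≤ δ₀ < d* with ε₀ + (1+w)δ₀ ≥ w. Let V be the score which Theorem 1 supplies for these tolerances.

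Consider any action with d = 0. Its bet loss exceeds ε₀. So an action of greatest expected utility among those with the same distribution has a higher score, and that action has e = 0.

Consider any action with e = 0. Some action exceeds it by more than δ₀ in every coordinate. Among such actions, one with the largest coordinate sum has d = 0, and it has a higher score.

Alternating these steps raises V forever within a finite menu, which is impossible. This proves the claim, and shows that w > 0.

By the claim and the Cauchy–Schwarz inequality,

$$\Big(\frac{\varepsilon}{e^*}+\frac{\delta}{d^*}\Big)w\ \ge\ \Big(\frac{\varepsilon}{e^*}+\frac{\delta}{d^*}\Big)\big(e^*+(1+w)d^*\big)\ \ge\ \Big(\sqrt\varepsilon+\sqrt{(1+w)\delta}\Big)^2\ \ge\ w .$$

So ε/e* + δ/d* ≥ 1. Choosing A* with probability min(1, ε/e*), and B* otherwise, meets both bounds. ∎

Theorem 2 depends on charging violations to the action drawn. One could instead pool a lottery μ over the menu into a single action (p_μ, u_μ), with u_μ(i) = Σ_A μ(A)p_A(i)u_A(i)/p_μ(i). Pooling can hide every violation. To see this, send μ to the set of lotteries ν maximizing p_ν·(u_ν − u_μ). This expression is linear in ν and jointly continuous, so the correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point μ. Then p_ν·(u_ν − u_μ) ≤ 0 for all ν, so neither condition ranks any lottery above μ. Theorem 2 still applies to the actions which μ carries out.

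## Further analysis of the width

Let D be the supremum of TV(p,p′) over p, p′ ∈ K. It measures how far the agent can move the probability of an event concerning T.

**Theorem 3.**

*(a) If n = 2, and the probability of the event has infimum a and supremum b over K, then w = (b−a)/(1+|a+b−1|). Whenever the conditions force circular preferences, they do so on four actions.*

*(b) For every K, D/(2−D) ≤ w ≤ D. For each D ∈ (0,1], each bound is attained by some K.*

*(c) If K is finite, then whenever the conditions force circular preferences, they do so on at most 2|K| actions. For every odd n ≥ 3, there are tolerances and a set K of n distributions for which 2n actions are necessary.*

*(d) Given a finite list K of rational distributions, w can be computed exactly in polynomial time.*

The upper bounds come from explicit agents. Each starts from a score which ignores the distribution of T, and then adjusts it just enough to respect large pure bets.

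**Lemma.** *Let G: ℝⁿ → ℝ be nondecreasing, and strictly increasing when all coordinates increase. Suppose there are numbers r ≥ 0 and λ_p > 0 such that*

$$|p\cdot v-\lambda_pG(v)|\le r\|v\|_\infty\quad\text{for all }p\in K,\ v\in\mathbb R^n .$$

*For an action A = (p,u), put v = u − ½ and*

$$V(A)=\operatorname{median}\Big\{\frac{p\cdot v-\varepsilon/2}{\lambda_p},\ G(v),\ \frac{p\cdot v+\varepsilon/2}{\lambda_p}\Big\}.$$

*If ε + (1+r)δ ≥ r, then ranking by V satisfies both conditions. In particular, w ≤ r.*

*Proof.* V lies between the first and third entries of the median. If p_A = p_B and E(A) > E(B) + ε, the first entry for A exceeds the third entry for B. So V(A) > V(B).

Now suppose u_A > u_B + δ, and let y = v_B + δ/2. Then ‖y‖_∞ ≤ (1−δ)/2, so for every p ∈ K,

$$|p\cdot y-\lambda_pG(y)|\le r(1-\delta)/2\le(\varepsilon+\delta)/2 .$$

For B, we have G(v_B) ≤ G(y) and

$$p_B\cdot v_B-\varepsilon/2=p_B\cdot y-(\varepsilon+\delta)/2\le\lambda_{p_B}G(y).$$

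Two of the three entries are at most G(y), so V(B) ≤ G(y).

For A, we have v_A > y + δ/2. Hence G(v_A) > G(y) and

$$p_A\cdot v_A+\varepsilon/2>p_A\cdot y+(\varepsilon+\delta)/2\ge\lambda_{p_A}G(y).$$

So V(A) > G(y) ≥ V(B). Finally, taking ε = r and δ = 0 in Theorem 1 gives w ≤ r. ∎

**Proof of Theorem 3(a).** We prove the lower bound for any n and any set S of values of T. Let a and b be the infimum and supremum of p(S) over K. Replacing S by its complement if necessary, assume m = (a+b)/2 ≤ ½. This replacement does not change the claimed formula.

Let z equal 1 on S and −m/(1−m) elsewhere. Then p·z = (p(S)−m)/(1−m). Take the loop with x₁ = z⁻ and x₂ = z⁺, and let p₁(S) approach b and p₂(S) approach a. This gives

$$w\ \ge\ \frac{b-a}{2(1-m)}=\frac{b-a}{1+|a+b-1|}.\tag{1}$$

For the upper bound, let n = 2 and S = {1}. Put G(v) = mv₁ + (1−m)v₂ and λ_p = p(2)/(1−m). Then

$$p\cdot v-\lambda_pG(v)=\frac{p(1)-m}{1-m}\,v_1 .$$

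The lemma applies with r equal to the right side of (1), so equality holds in (1). Loops of length 2 approach this value, so the construction in Theorem 1 needs only four actions. ∎

For a single event, the lemma thus gives an explicit agent at every pair of tolerances allowed by Theorem 1.

**Proof of Theorem 3(b).** Some set S has b − a = D. Since |a+b−1| ≤ 1 − (b−a), inequality (1) gives w ≥ D/(2−D).

For the upper bound, take λ_p = 1 and let G be the Hurwicz criterion [3] with equal weights:

$$G(v)=\tfrac12\Big(\sup_{p\in K}p\cdot v+\inf_{p\in K}p\cdot v\Big).$$

The supremum and infimum differ by at most 2D‖v‖_∞, so the lemma applies with r = D.

By part (a), the lower bound is attained when n = 2, a = 0 and b = D. The upper bound is attained when n = 2 and a + b = 1. ∎

**Proof of Theorem 3(c).** Suppose a loop of gain g has p_s = p_t with s ≠ t. Replace the steps x_s → x_{s+1} and x_t → x_{t+1} by x_s → x_{t+1} and x_t → x_{s+1}, using the same distribution. This splits the loop into two shorter loops, each containing one new step. The new steps gain the same total as the old ones, so one of the shorter loops has gain at least g.

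Thus loops of length at most |K| suffice, and the construction in Theorem 1 uses at most 2|K| actions.

For the second statement, let n = 2ℓ+1 and Z = n(n+1)/2. Let K consist of the n cyclic shifts of (1, 2, …, n)/Z. Suppose p′ is obtained from p ∈ K by adding s to each numerator modulo n, with residues in {1, …, n} and 0 < s < n. Then p and p′ differ in every coordinate. The set S = {i : p(i) > p′(i)} carries the s largest masses of p and the s smallest masses of p′. Therefore

$$\mathrm{TV}(p,p')=p(S)-p'(S)=\frac{s(n-s)}Z,\qquad p(S)+p'(S)=\frac{2s}n\ne1.\tag{2}$$

So D = ℓ(ℓ+1)/Z, attained exactly at the shifts s ≡ ±ℓ modulo n.

Form a loop of length n by shifting by ℓ at each step, and let x_{t+1} be the indicator of {i : p_t(i) > p_{t+1}(i)}. Then x_{t+1} selects the ℓ largest masses of p_t, and x_t selects the ℓ smallest. Every step gains D, so w = D by part (b).

Now take any loop of gain D, with length k. We have

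$$kD\le\sum_t p_t\cdot(x_{t+1}-x_t)=\sum_t(p_t-p_{t+1})\cdot x_{t+1}\le kD .$$

So every step gains exactly D, every shift is ±ℓ, and x_{t+1} is the indicator of S_t = {i : p_t(i) > p_{t+1}(i)}.

If p_{t−1} = p_{t+1} for some t, then x_t = 1 − x_{t+1}, so step t gains 2p_t(S_t) − 1. Setting this equal to D = p_t(S_t) − p_{t+1}(S_t) gives p_t(S_t) + p_{t+1}(S_t) = 1, contrary to (2). Hence all shifts have the same sign. Since ℓ and n are coprime, n divides k.

By compactness, loops of length less than n have a maximum gain w′ < D. Take δ = 0 and w′ ≤ ε < D. The conditions force circular preferences by Theorem 1. A forced cycle on fewer than 2n actions would, as in the proof of that theorem, give a loop of length less than n and gain greater than ε. There is no such loop. ∎

**Proof of Theorem 3(d).** By the proof of part (c), w is the largest of the optimal values of finitely many linear programs of polynomial size, one for each sequence of at most |K| distributions. So w is attained, and is a rational number of polynomial bit length. By binary search and continued-fraction rounding, it is enough to decide in polynomial time whether w ≥ r, for rational r ∈ (0,1].

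For p, p′ ∈ K and s ∈ [0,1], define

$$f_{p,p'}(s)=r+\min\{p'\cdot x: x\in[0,1]^n,\ p\cdot x\ge s\},$$

and put f_{p,p′}(s) = ∞ for s > 1. As in the Neyman–Pearson lemma, the minimum is found by filling coordinates in increasing order of p′(i)/p(i). On [0,1], the function is therefore continuous, nondecreasing, and affine between consecutive partial sums of p in that order. Call these n+1 partial sums, including 0 and 1, its *corners*.

Fix p₁, …, p_k, and write f_t = f_{p_t,p_{t+1}}. These distributions support a loop of gain at least r exactly when there are s₁, …, s_k ∈ [0,1] with

$$s_{t+1}\ge f_t(s_t)\quad\text{for all }t\text{ modulo }k.\tag{3}$$

Given a loop, take s_t = p_t·x_{t+1}. Given (3), take x_{t+1} to be a minimizer in the definition of f_t(s_t).

We claim that if (3) has a solution, it has one in which some s_t is a corner of f_t. Let F = f_k ∘ ⋯ ∘ f₁. The points of [0,1] where F is finite form a compact interval, on which F is continuous. By monotonicity, the minimum of F(s) − s there is at most 0. Let s₁ be the largest minimizer, and put s_{t+1} = f_t(s_t) for t < k. This solves (3). If no s_t were a corner, F would be finite and affine on a neighborhood of s₁ inside (0,1). Then s₁ could not be the largest minimizer. This proves the claim.

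We can rotate the indices so that the corner comes first. The algorithm tries every p ∈ K and every corner s of every f_{p,p′}, and runs a Bellman–Ford iteration from each. Set g₀(p) = s and g₀(q) = ∞ for q ≠ p, and compute

$$g_{j+1}(q')=\min_{q\in K}f_{q,q'}\big(g_j(q)\big).$$

By monotonicity, g_j(q) is the least value obtainable along a j-step walk from p to q, starting from s. So w ≥ r exactly when some trial has g_j(p) ≤ s with 1 ≤ j ≤ |K|.

There are at most (n+1)|K|² trials. Each finite number computed results from at most |K| affine maps whose coefficients have polynomial bit length. The running time is therefore polynomial. ∎

## Application to earlier work

**The original impossibility proof.** If K has at least two elements, then w > 0 by Theorem 3(b). So ε = δ = 0 is impossible, which recovers [1]. The alternating cycle in Theorem 1 extends the construction given there.

The Northland–Southland problem of [1] has probabilities 0.1 and 0.9, so w = 0.8. Its utility range is R = 1.1, its pure bets gain 0.7, and its fee is 0.1. Since 0.7 + 1.8 × 0.1 = 0.8 × 1.1, that example is one point on the exact boundary.

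The theorems also answer the request in [1] for bounded violations, when these are measured by ε and δ.

- If K contains all positive distributions, then w = 1 and the criterion is ε + 2δ ≥ 1. The least common tolerance ε = δ is 1/3. With random choice it is 3 − 2√2 ≈ 0.17.
- If conditional utilities can range over arbitrarily long intervals and |K| ≥ 2, then no finite tolerances are achievable, even with random choice. This follows by rescaling.
- An ordinary U-maximizer satisfies the conditions with ε = 0 and δ = D/(1+D), by the lemma with λ_p = 1. When w = D, Theorem 1 says that no smaller δ is compatible with ε = 0. In that case, no non-circular agent with exactly sane pure bets has a better indifference guarantee than the unmodified U-maximizer.
- Improvement is possible for a rare event. Suppose its probability ranges over (0,b], with b < 1. Ranking actions by (E(A) − ½)/P(event does not occur | A) achieves ε = 0 and the optimal δ = b/2, by the proof of Theorem 3(a).

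**Agents with fixed weights.** Soares et al. [4], building on Armstrong's utility indifference [5], construct an agent which makes its first choice as though the button will not be pressed. In our one-step model it ranks actions by q·u_A, where q puts all its weight on that outcome. Thornley's Neutrality+ [6] also uses weights which do not depend on the action, since it sums conditional utilities across shutdown times.

Ranking by q·u_A, for any probability vector q, satisfies weak indifference with δ = 0. Suppose y ∈ [−1,1]ⁿ has q·y ≤ 0, and p ∈ K. Such an agent does not prefer (p, y⁺) to (p, y⁻), so it needs

$$\varepsilon\ge p\cdot y.\tag{4}$$

For example, let the probability of a press range over [0.45, 0.55]. Taking y to be the indicator of a press shows that the agent of [4] needs ε ≥ 0.55. The optimum is 0.1.

For a single event and δ = 0, the weights (m, 1−m) are optimal. Indeed, the identity in the proof of Theorem 3(a) shows that G(y) ≤ 0 implies p·y ≤ w. With many shutdown times, every choice of weights can be far from optimal.

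**Proposition.** *For every γ > 0 there is a finite K with w < ½, for which every agent that ranks actions by q·u_A, with q a fixed probability vector, needs ε > 1 − γ.*

*Proof.* We use Hadamard vectors, a standard example of a set whose ℓ₁ radius is close to its diameter. Let n ≥ 4 be a power of 2. Take pairwise orthogonal h₁, …, h_n ∈ {−1,1}ⁿ with h₁ = (1, …, 1). For η ∈ (0,1), let K consist of p_j = (1 + ηh_j)/n for j ≥ 2. Then w ≤ D = η/2.

Given q, let L = {i : q(i) > n^(−2/3)} and c = 2n^(−1/3). Since |L| ≤ n^(2/3), every p_j has p_j(L) ≤ c. Let q′ be q with its coordinates in L set to zero. Then

$$\sum_j(q'\cdot h_j)^2=n\|q'\|_2^2\le n^{1/3},$$

so some j ≥ 2 has q′·h_j ≤ c.

Let z equal −1 on L and h_j elsewhere. Then q·z ≤ c and p_j·z ≥ η − 2c. Applying (4) to y = (z−c)/(1+c) gives ε ≥ (η−3c)/(1+c). Now take η close to 1 and n large. ∎

**Other related results.** Thornley [7] proves qualitative theorems about when agents will try to influence a shutdown button. Thorstad [8] argues that proposed solutions carry a high performance cost. Hudson [9] obtains corrigibility with no loss of performance before an update is requested, which is a different benchmark from pure bets on shutdown.

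In welfare economics, a similar conflict arises between respecting each person's ranking of bundles and respecting coordinatewise dominance across people [10, 11]. The distributions in K play the role of people with linear preferences. Relaxing decision-theoretic axioms by a tolerance is also an established approach [12]. We do not know of an earlier determination of the achievable tolerances for the two conditions studied here.

## Conclusion

With finitely many shutdown times and bounded utility, one number determines how nearly an agent can satisfy both conditions in every decision problem. The boundary is the line ε + (1+w)δ = w for agents without circular preferences. It is the curve √ε + √((1+w)δ) = √w for the expected violations of a randomly drawn action.

The agents constructed here are optimal only with respect to these two conditions. We have not shown that they meet other requirements of corrigibility, such as building successors which obey shutdown commands.

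Since w is within a factor of two of D, both violations can be made small exactly when the agent has little influence over the distribution of shutdown. A proposal which promises more must restrict the decision problems the agent can face, or measure its violations differently.
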